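# Exact rates of polynomial ergodicity for Metropolis kernels with semialgebraic targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the polynomial rate of convergence of the random walk Metropolis algorithm on $\mathbb R^d$ when the target density is comparable to an arbitrary semialgebraic function, and the increments have a positive density with light or Student-type tails. The target need not be smooth, symmetric or bounded, and the acceptance probability may degenerate. Unless the target is bounded with bounded support, the total variation distance after $n$ steps is $n^{-\gamma}$ up to powers of $\log n$, from every starting point. The exponent $\gamma$ is given by a shortest path problem. When the increments are light-tailed or have a rational tail index, $\gamma$ is rational, and an algorithm computes it if the target is defined with rational coefficients.

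The formula for $\gamma$ extends to polynomially bounded o-minimal structures. For increments of finite variance we deduce optimal bounds on $\gamma$ in terms of the tails of the target and of the holding times. We also find $\gamma$ for products of Student densities, where heavy-tailed increments may bring no improvement.

*MSC:* 60J05; 60J22; 65C40; 14P10

*Keywords:* Metropolis algorithm; Polynomial convergence; Weak Poincaré inequality; Semialgebraic functions

## 1. Introduction

Let $\pi$ be a probability density on $\mathbb R^d$ and let $k$ be a symmetric probability density. We also write $\pi$ for the associated measure. The random walk Metropolis kernel on $\mathscr X:=\{\pi>0\}$ is
$$P(x,\mathrm dz):=\Big(1\wedge\frac{\pi(z)}{\pi(x)}\Big)k(z-x)\,\mathrm dz+(1-\alpha(x))\,\delta_x(\mathrm dz),$$
where the *acceptance probability* $\alpha(x)$ is the mass of the first term. For a signed measure $\mu$ and a function $f\ge1$, put $\|\mu\|_f:=\sup_{|g|\le f}|\mu(g)|$. Write $\mathrm{TV}_n(x):=\|P^n(x,\cdot)-\pi\|_1$ for the total variation distance. For heavy-tailed $\pi$, one wants to know the exponent at which $\mathrm{TV}_n(x)$ decays, and how to obtain it from a formula for $\pi$.

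The classical approach uses drift conditions (Jarner and Roberts, 2002; Fort and Moulines, 2003; Douc et al., 2004). For a regular density on the line with $\pi(|x|>R)$ of order $R^{-a}$, and increments with enough moments, Fort and Moulines (2003, Section 2.1.1) obtain every exponent below $a/2$. In the $(1+|x|^r)$-norm they obtain every exponent below $(a-r)/2$. Jarner and Tweedie (2003) give necessary moment conditions. For targets with regular, essentially radial, power tails, Jarner and Roberts (2007) show that increments of tail index $\eta<2$ raise the exponent to $a/\eta$.

More recently, Andrieu et al. (2023) obtained quantitative upper bounds from an isoperimetric profile and a lower bound on $\alpha$. Brešar et al. (2026) developed drift conditions that give lower bounds for general chains. In these approaches a drift function or an isoperimetric inequality has to be found for the target at hand.

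In several dimensions, even a rational density may have ridges, cusps and valleys of different widths and heights, and the chain may leave one of them by way of another. To our knowledge, it was not known whether an exact exponent exists for such targets. We show that it exists for all semialgebraic targets and the usual increments (see (A1–2) below), and we give a formula for it.

Throughout, $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\langle x\rangle:=1+|x|$.

### 1.1. Assumptions and logarithmic coordinates

Fix a polynomially bounded o-minimal structure on the real field (see van den Dries, 1998). Let $\mathbb K$ be the field of those $r$ for which $t\mapsto t^r$ is definable. The reader may take "definable" to mean "semialgebraic", and then $\mathbb K=\mathbb Q$. One may also allow all real powers and restricted analytic functions, and then $\mathbb K=\mathbb R$ (Miller, 1994b).

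Definability is preserved by first-order constructions, such as suprema over definable families. We also use the following standard facts.

- **(F1)** As $t\to\infty$, a definable function of $t$ either vanishes eventually or is asymptotic to $At^r$, with $A\neq0$ and $r\in\mathbb K$ (Miller, 1994a).
- **(F2)** The sets of a definable family have a bounded number of connected components. Lying in the same component is a definable relation of the points and the parameters (cell decomposition).
- **(F3)** The domain of a definable function $\beta(t,L)\ge0$ is a finite union of cells, on each of which $\beta(t,L)\asymp A(t)|L-\theta(t)|^r$, with $A,\theta$ definable and $r\in\mathbb K$ (van den Dries and Speissegger, 2002).

Our assumptions are as follows.

**(A1)** $\pi\asymp p$ for a definable function $p:\mathbb R^d\to[0,\infty)$, and $\pi$ is not a.e. equal to a bounded function with bounded support.

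**(A2)** One of the following holds.

(i) $k(z)\asymp\langle z\rangle^{-d-\eta}$ for some positive $\eta\in\mathbb K$.

(ii) $k$ is bounded away from zero on compact sets, and $k(z)\le C\exp(-|z|^\zeta)$ for some $\zeta>0$. In this case we set $\eta:=2$.

In the case excluded by (A1), a Doeblin condition gives geometric convergence. Assumption (A2) covers multivariate Student, Cauchy and Gaussian increments with any nondegenerate scale matrix. Targets with Gaussian or exponential factors, and compactly supported increments, are not covered.

The first step is to construct a $d$-parameter group of Lipschitz transformations that nearly preserve $\pi$.

**Proposition 1.** *Assume* (A1). *There are finitely many disjoint open definable sets, called charts, whose union $X$ satisfies $X\subset\mathscr X$ and $\pi(X)=1$. There are definable functions $u_1,\dots,u_d:X\to(0,\infty)$, and a map $y:X\to\mathbb R^d$ which sends each chart homeomorphically onto $\mathbb R^d$ and has each $2^{y_i}$ definable, with the following properties.*

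*Let $x\oplus s$ be the point in the chart of $x$ with coordinates $y(x)+s$. Then, for all $x,x'\in X$ and $\|s\|\le1$:*

(i) *$p(x\oplus s)\asymp p(x)$ and $u_i(x\oplus s)\asymp u_i(x)$.*

(ii) *$|x\oplus s-x'\oplus s|\le C|x-x'|$ and $|x\oplus s-x|\le C\sum_i|s_i|u_i(x)$.*

(iii) *On each chart, $\mathrm dx\asymp V\,\mathrm dy$, where $V:=u_1\cdots u_d$.*

(iv) *For some constant $\Lambda\ge1$, each $u_i$ is $\Lambda$-Lipschitz, and $|y_i(x)-y_i(x')|\le\Lambda|x-x'|/u_i(x)$ whenever the right-hand side is at most $1$.*

The proof, which rests on results of Valette, is in Appendix B. Note that $x$ and $x'$ need not lie in the same chart.

Set
$$m:=pV,\qquad \ell(x):=2+\|y(x)\|,\qquad B_x:=x\oplus[0,1]^d.$$
One should think of $B_x$ as a curved box with sides $u_i(x)$. By (i) and (iii), $\pi(B_x)\asymp m(x)$.

Call $g\ge0$ *moderate* if $g(x\oplus s)\le Cg(x)$ for all $x$ and all $\|s\|\le1$. A positive moderate function satisfies $|\log g|\le C\ell$. By (iv), $u_i\le C\langle x\rangle$, so $\langle x\rangle$ is moderate by (ii).

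**Lemma 1.** (i) *$m\le Ce^{-c\ell}$.*

(ii) *If $g>0$ is definable, moderate and unbounded on $X$, then $\pi(g>R)=R^{-r+o(1)}$ for some $0<r<\infty$.*

(iii) *Let $E\subset\{\ell\le A\}$ be connected. Any two points of $E$ are joined by a sequence of at most $CA^d$ points of $E$ whose consecutive $y$-coordinates differ by at most $2$ in maximum norm.*

**Proof.** Since $m(x)\asymp\pi(B_x)$, the definable function $t\mapsto\sup\{m(x):2^{\|y(x)\|}\ge t\}$ is bounded and tends to $0$. Thus (F1) gives (i).

In the same way, $\sup\{m:g>R\}\asymp R^{-r}$ for some $r>0$. A single box then gives $\pi(g>R)\ge cR^{-r}$. Conversely, $\pi(g>R)\le C\int(R^{-r}\wedge e^{-c\|y\|})\,\mathrm dy\le CR^{-r}\log^dR$.

For (iii), $E$ lies in one chart, and the closed unit lattice cubes meeting $y(E)$ have a connected intersection graph. □

### 1.2. Reduction to a shortest path problem

Put $\kappa(\rho):=(1+\rho)^{-d-\eta}$, so that $k(z)\le C\kappa(|z|)$ in both cases of (A2). Put $v(x,\rho):=\prod_i(u_i(x)\wedge\rho)$.

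A *step* from $x\in X$ to $x'\in X$ is a triple $(x,x',\rho)$ with $0<\rho<\infty$ and $|x-x'|\le\rho$. Its *scale* is $\rho$ and its *cost* is $Q(x,x',\rho)^{-1/2}$, where
$$Q(x,x',\rho):=\kappa(\rho)\,\big(p(x)\wedge p(x')\big)\,\big\{V(x)v(x,\rho)V(x')v(x',\rho)\big\}^{1/2}.\tag{1}$$

Fix $o\in X$ with $y(o)=0$, and let $L_0:=1+\operatorname{diam}y^{-1}(0)$. For $L_0\le L\le\infty$, let $D_L(x,x')$ be the infimum of the total cost of a finite sequence of steps of scale at most $L$ leading from $x$ to $x'$. The empty sequence is allowed when $x=x'$. Define
$$D_L(x):=D_L(x,o),\qquad T_L:=mD_L^2,\qquad \gamma_L:=\sup\Big\{r\ge0:\ \sup_X\,m\,T_L^{\,r}<\infty\Big\}.\tag{2}$$

Informally, $Q$ is the stationary flux between two boxes carried by jumps of size $\rho$, and $D_L^2$ is an effective resistance. Then $T_L(x)$, a mass times a resistance, is the time needed to drain $B_x$.

**Theorem 1.** *Assume* (A1–2). *Under* (A2i) *set $\gamma:=\gamma_\infty$. Under* (A2ii), *$\gamma_L$ is constant for large finite $L$, and we let $\gamma$ be this value.*

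(i) *$0<\gamma<\infty$ and $\gamma\in\mathbb K$.*

(ii) *There is $N<\infty$ such that, for every $x\in\mathscr X$ and all sufficiently large $n$,*
$$n^{-\gamma}(\log n)^{-N}\le \mathrm{TV}_n(x)\le n^{-\gamma}(\log n)^{N}.\tag{3}$$

(iii) *Suppose that $p$ is semialgebraic and $\eta$ is rational. Then $\gamma$ is rational. If $p$ is given by a formula with rational coefficients, an algorithm computes $\gamma$ from this formula, $\eta$, and the case of* (A2).

The proof is in Section 3.

**Remark 1.** By Eq. (3), $\gamma$ does not depend on the choice of $o$ or of the system in Proposition 1. By Eq. (2), it is the same for all increments satisfying (A2ii), and is unchanged when $\pi$ is multiplied by a measurable factor bounded above and below.

**Remark 2.** The exponent is determined exactly, but the power of the logarithm is not. We make no claim about the running time of the algorithm.

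### 1.3. Tails and rejections

Two obstacles to fast convergence are visible at once: mass lying far away, and mass lying where proposals are rarely accepted. Measure them by
$$a:=\sup\{r\ge0:\pi(|x|^r)<\infty\},\qquad b:=\sup\{r\ge0:\pi(\alpha^{-r})<\infty\}.$$

**Theorem 2.** *Assume* (A1–2) *with $\eta\ge2$, which includes case* (A2ii). *Then*
$$\Big(\frac2a+\frac1b\Big)^{-1}\le\gamma\le\frac a2\wedge b.\tag{4}$$
*If $b=\infty$, for instance if $\inf\alpha>0$, then $\gamma=a/2$. In that case, for all $x\in\mathscr X$ and $0\le r<a$,*
$$\|P^n(x,\cdot)-\pi\|_{1+|\cdot|^r}=n^{-(a-r)/2+o(1)}.\tag{5}$$

The proof is in Section 4.

**Remark 3.** Eq. (5) shows that, under these assumptions, the one-dimensional exponents of Fort and Moulines are exact and hold in every dimension, whatever the shape of the tails. The upper bound in Eq. (4) is of a known type (Jarner and Tweedie, 2003; Andrieu et al., 2023, Theorem 19). The substance of Eq. (4) is the lower bound.

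## 2. Examples

Real parameters are allowed here, by working in the structure with all real powers.

### 2.1. Products of Student densities

**Proposition 2.** *Let $\pi(x)\asymp\prod_{i=1}^d(1+|x_i|)^{-1-a}$ with $a>0$, and assume* (A2). *Then*
$$\gamma=\frac{a}{\min\{2,\ \eta+(d-1)(a\wedge1)\}}.$$

The proof is in Appendix A.1. For $d=1$ this is the exponent of Jarner and Roberts (2007), which tends to infinity as $\eta\to0$. For $d\ge2$ the gain is bounded. When $(d-1)(a\wedge1)\ge2$, for example for three independent Cauchy coordinates, no multivariate Student increment improves on the Gaussian exponent $a/2$.

### 2.2. A horn alongside a strip

Let $d=2$ and $2\le g\le4$, and let $\pi$ be proportional to
$$p(x):=\mathbb 1\{x_1>1,\ 0<x_2<x_1^{-2}\}+x_1^{-g}\,\mathbb 1\{x_1>1,\ -1<x_2<0\}.$$

**Proposition 3.** *Assume* (A2ii). *Then $a=1$, $b=1/2$ and $\gamma=1/g$.*

The proof is in Appendix A.2. As $g$ varies, $\gamma$ covers the whole interval $[1/4,1/2]$ allowed by Eq. (4). Thus both bounds are attained, and $\gamma$ is not a function of $a$ and $b$. For $2<g<4$, the strip holds a negligible share of the tail mass, yet it determines the rate by providing a way out of the horn.

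## 3. Sharp bounds for polynomial ergodicity

Assume (A1–2). We show that $D_L$ controls the Dirichlet form from both sides (Propositions 4 and 5), and then that $D_L$ is nearly definable (Proposition 6).

Propositions 4 and 5 are in the spirit of canonical paths (Diaconis and Stroock, 1991) and extremal length (Duffin, 1962). The group in Proposition 1 is what makes the two bounds agree. Proposition 6 is analogous to the theorem of Kurdyka and Orro (1997) on inner distances in subanalytic sets.

### 3.1. Dirichlet forms and total variation

The kernel $P$ is self-adjoint on $L^2(\pi)$, with Dirichlet form
$$\mathcal E(f):=\langle f,(I-P)f\rangle_\pi=\frac12\iint(f(x)-f(z))^2\,(\pi(x)\wedge\pi(z))\,k(z-x)\,\mathrm dx\,\mathrm dz.$$
Let $\mu_x$ be the law of the first accepted proposal from $x\in\mathscr X$. Then
$$P^n(x,\cdot)=(1-\alpha(x))^n\delta_x+\sum_{j=1}^n\alpha(x)(1-\alpha(x))^{j-1}\mu_xP^{n-j}.\tag{6}$$
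The density $\mathrm d\mu_x/\mathrm d\pi$ at $z$ is $k(z-x)/\{\alpha(x)(\pi(x)\vee\pi(z))\}$. It is bounded, and tends to $0$ as $|z|+\pi(z)\to\infty$.

The next lemma is the usual consequence of a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2023).

**Lemma 2.** *Let $r>0$. Suppose that, for all large $t$ and all Borel $|f|\le1$,*
$$\operatorname{Var}_\pi f\le(\log t)^N\{t\,\mathcal E(f)+t^{-r}\}.$$
*Then $\mathrm{TV}_n(x)=O(n^{-r}\log^{N'}n)$ for every $x\in\mathscr X$, where $N'$ depends only on $r$ and $N$.*

**Proof.** We first show that $I+P\ge cI$. We have
$$\langle f,(I+P)f\rangle_\pi=\frac12\iint(f(x)+f(z))^2(\pi(x)\wedge\pi(z))k(z-x)\,\mathrm dx\,\mathrm dz+2\pi((1-\alpha)f^2).$$
Choose $R$ with $\int_{|z|>R}k\le1/4$. The kernel $\pi(x)\wedge\pi(z)=\int_0^\infty\mathbb 1_{\pi(x)>t}\mathbb 1_{\pi(z)>t}\,\mathrm dt$ is positive semidefinite. Hence, for any ball $B$ of radius $2R$,
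$$\iint_{B^2}(f(x)+f(z))^2(\pi(x)\wedge\pi(z))\ge2\iint_{B^2}f(x)^2(\pi(x)\wedge\pi(z)).$$
Integrate over the centre of $B$, and use that $k$ is bounded, and bounded below on $\{|z|\le4R\}$. The first term of $\langle f,(I+P)f\rangle_\pi$ is then at least $c\,\pi((\alpha-1/4)_+f^2)$. This proves the claim, and so $I-P^2\ge c(I-P)$.

For $|f|\le1$, the numbers $\sigma_n:=\operatorname{Var}_\pi P^nf$ therefore satisfy
$$\sigma_n-\sigma_{n+1}\ge\frac{c}{t\log^Nt}\,\big(\sigma_n-t^{-r}\log^Nt\big).$$
It follows that $\sigma_n\le\exp\{-cn/(t\log^Nt)\}+t^{-r}\log^Nt$. Taking $t=n/\log^{N+2}n$ gives $\sigma_n\le Cn^{-r}\log^{N'}n$, uniformly in $f$. With $g:=\mathrm d\mu_x/\mathrm d\pi$, reversibility gives
$$|\mu_xP^nf-\pi(f)|^2\le\operatorname{Var}_\pi(P^{\lfloor n/2\rfloor}g)\operatorname{Var}_\pi(P^{\lceil n/2\rceil}f).$$
We conclude by Eq. (6). □

**Lemma 3.** *Fix $x\in\mathscr X$.*

(i) *There is $C_x$ such that, for all $n\ge1$ and all Borel $0\le f\le1$,*
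$$P^nf^2(x)\le(1-\alpha(x))^n+2\mu_x(f^2)+C_x\,n\,\mathcal E(f).$$

(ii) *Let $0\le f_R\le1$ vanish on $\{z:|z|+\pi(z)\le R\}$. Suppose that $\pi(f_R^2)=R^{-r+o(1)}$ and $\mathcal E(f_R)\le R^{-r-\lambda+o(1)}$, with $r,\lambda>0$. Then $P^nf_R^2(x)=o(\pi(f_R^2))$ for $R=n^{(1+\varepsilon)/\lambda}$ and any fixed $\varepsilon>0$. In particular, $\mathrm{TV}_n(x)\ge n^{-r/\lambda+o(1)}$.*

**Proof.** For the stationary chain $\{\Phi_j\}$,
$$\mathbb E_\pi(f(\Phi_j)-f(\Phi_0))^2=2\langle f,(I-P^j)f\rangle_\pi\le2j\,\mathcal E(f).$$
Now use $f(\Phi_j)^2\le2f(\Phi_0)^2+2(f(\Phi_j)-f(\Phi_0))^2$, the boundedness of $\mathrm d\mu_x/\mathrm d\pi$, and Eq. (6). This gives (i). Part (ii) follows because $\mu_x(f_R^2)=o(\pi(f_R^2))$. □

Put $\phi(t):=1\wedge(t-1)_+$. If $X$ is unbounded, Lemma 1 gives $\pi(|z|>R)=R^{-a+o(1)}$ with $a<\infty$. For $f_R(z)=\phi(|z|/R)$ we then have
$$\mathcal E(f_R)\le\pi(|z|>R)\int\big(1\wedge|z|^2R^{-2}\big)k(z)\,\mathrm dz\le R^{-a-(\eta\wedge2)+o(1)}.\tag{7}$$
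If $X$ is bounded, then $p$ is unbounded on $X$ by (A1). In that case take $f_R=\mathbb 1_{\pi>R}$ and apply Lemma 1 to $p$. Since $\alpha\le(\sup k)/\pi$, we have $\mathcal E(f_R)\le C\pi(f_R)/R$. In both cases Lemma 3 gives
$$\mathrm{TV}_n(x)\ge n^{-C}\quad\text{for large }n.\tag{8}$$

### 3.2. Coupling of boxes

Put $q(x,\rho):=Q(x,x,\rho)=\kappa(\rho)m(x)v(x,\rho)$, so that $q(x,\rho)\le m(x)$. By Eq. (1),
$$Q(x,x',\rho)\le q(x,\rho)\vee q(x',\rho).\tag{9}$$
The ratio $V/v(\cdot,\rho)=\prod_i(1\vee u_i/\rho)$ takes comparable values at the two ends of a step, because the $u_i$ are Lipschitz. Therefore
$$Q(x,x',\rho)\asymp\kappa(\rho)(p(x)\wedge p(x'))V(x)v(x',\rho),\qquad Q(x,x',\rho)\le C(m(x)\wedge m(x'))(\rho^d\wedge\rho^{-\eta}).\tag{10}$$

**Lemma 4.** *Fix $A<\infty$ and let $\|s\|\le A$. The following bounds hold with constants independent of $L$.*

(i) *$D_{CL}(x\oplus s,x'\oplus s)\le CD_L(x,x')$.*

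(ii) *If $0<\rho\le L$, and $u_i(x)\le r$ whenever $s_i\ne0$, then $D_L(x,x\oplus s)\le C(1+r/\rho)\,q(x,\rho)^{-1/2}$.*

(iii) *$D_L\le e^{C\ell}$.*

(iv) *For $x\in X$ and $\varepsilon>0$,*
$$\int_X\frac{Q(x,z,|z-x|)\wedge\varepsilon}{v(z,|z-x|)}\,\mathrm dz\le C\varepsilon\log^{d+1}(e+1/\varepsilon).$$

**Proof.** For (i), replace each step $(z,z',\rho)$ by $(z\oplus s,z'\oplus s,C\rho)$. By Proposition 1 this is a step of comparable cost.

For (ii), divide $s$ into $\lceil Cr/\rho\rceil$ equal parts. Each part gives a step of scale $\rho$ with $Q\asymp q(x,\rho)$.

For (iii), apply (ii) with $\rho=1$ along the segment from $y(x)$ to $0$, and make one more step to $o$.

For (iv), let $\nu(\mathrm dz):=\mathrm dz/v(z,|z-x|)$ and $\lambda:=\log(e+1/t)$. By Eq. (10) and Lemma 1, the inequality $Q(x,z,|z-x|)>t$ forces $\ell(z)\le C\lambda$ and $\big|\log|z-x|\big|\le C\lambda$. On a shell $\rho/2<|z-x|\le\rho$,
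$$\nu(\mathrm dz)\le C\prod_i(1\vee u_i(x)/\rho)\,\mathrm dy.$$
Whenever $u_i(x)\ge\Lambda\rho$, Proposition 1(iv) confines $y_i(z)$ to an interval of length $2\Lambda\rho/u_i(x)$. Each dyadic shell thus contributes at most $C\lambda^d$, and $\nu(Q>t)\le C\lambda^{d+1}$. Integrate over $0<t<\varepsilon$. □

Call $L$ *admissible* if $L=\infty$ under (A2i), or $L_0\le L<\infty$ under (A2ii).

**Proposition 4.** *Let $L$ be admissible. For bounded Borel $f$, put $c_f:=\int_{[0,1]^d}f(o\oplus s)\,\mathrm ds$. There is $C$, depending on $L$, such that for all such $f$ and all $x\in X$,*
$$\int_{B_x}(f-c_f)^2\,\mathrm d\pi\le C(1+T_L(x))\,\mathcal E(f).$$

**Proof.** We may assume $c_f=0$. Let $S$ be uniform on $[0,1]^d$, and put $F(x):=(\mathbb Ef(x\oplus S)^2)^{1/2}$.

Consider a step $(x,x',\rho)$ with $\rho\le L$. Partition $[0,1]^d$ into congruent rectangles with sides $1/n_i$, where $n_i:=\lceil u_i(x')/\rho\rceil$. Given $S$, draw $S'$ uniformly from the rectangle containing $S$. Then $S'$ is also uniform on $[0,1]^d$. Put $Z:=x\oplus S$ and $Z':=x'\oplus S'$. By Proposition 1,
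$$|Z-Z'|\le|x\oplus S-x'\oplus S|+|x'\oplus S-x'\oplus S'|\le C\rho.$$
Since $L$ is admissible, it follows that
$$(\pi(Z)\wedge\pi(Z'))\,k(Z-Z')\ge c\,(p(x)\wedge p(x'))\,\kappa(\rho).$$
The density of $(Z,Z')$ is at most $C\prod_in_i/(V(x)V(x'))\le C/(V(x)v(x',\rho))$. Minkowski's inequality and Eq. (10) now give
$$|F(x)-F(x')|^2\le\mathbb E(f(Z)-f(Z'))^2\le C\,\mathcal E(f)/Q(x,x',\rho).$$
Summing square roots along a path yields $F(x)\le F(o)+CD_L(x)\mathcal E(f)^{1/2}$.

Finally, $F(o)^2$ is half the mean square difference of two independent copies of $f(o\oplus S)$. This is at most $C\mathcal E(f)$, because $B_o$ is bounded and $\pi$ is bounded below on it. Since $\int_{B_x}f^2\,\mathrm d\pi\asymp m(x)F(x)^2$, the result follows. □

In the other direction, the distance itself has small energy. Note that $D_L$ is Borel, being a countable infimum of definable functions. Put $\bar k(L):=\int_{|z|>L}k$.

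**Proposition 5.** *Let $L_0\le L\le\infty$ and $\Delta\ge2$. Put $f:=1\wedge(D_L/\Delta)$ on $X$ and $f:=0$ elsewhere. With constants independent of $L$ and $\Delta$,*
$$\mathcal E(f)\le C\Delta^{-2}\log^{2d+1}\Delta+\bar k(L),\qquad \mu_x(f^2)\le C_x\big\{\Delta^{-2}\log^{d+1}\Delta+\bar k(L-|x-o|)\big\}.$$

**Proof.** Let $z,z'\in X$ with $0<\rho:=|z-z'|\le L$, and write $Q=Q(z,z',\rho)$. Then $(f(z)-f(z'))^2\le1\wedge(\Delta^2Q)^{-1}$. By Eq. (10),
$$(f(z)-f(z'))^2\,(p(z)\wedge p(z'))\,\kappa(\rho)\le C\,\frac{Q\wedge\Delta^{-2}}{V(z)v(z',\rho)}.\tag{11}$$
As $Q\le Ce^{-c\ell(z)}$, we may integrate in $z'$ using Lemma 4(iv) with $\varepsilon=\Delta^{-2}\wedge Ce^{-c\ell(z)}$. Integrating next against $\mathrm dz/V(z)\asymp\mathrm dy$ gives $C\Delta^{-2}\log^{2d+1}\Delta$. Longer increments contribute at most $\bar k(L)$.

For the second bound, note that $f(o)=0$ and $\mu_x(\mathrm dz')\le C_x(p(o)\wedge p(z'))\kappa(|z'-o|)\,\mathrm dz'$. On $\{|z'-o|\le L\}$, apply Eq. (11) with $z=o$ and then Lemma 4(iv). The complement has $\mu_x$-measure at most $\bar k(L-|x-o|)/\alpha(x)$. □

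### 3.3. Reduction to a bounded number of moves

The paths defining $D_L$ may have arbitrarily many steps and may change scale arbitrarily often, so (F1) does not apply to $D_L$. We show that a bounded number of moves of a more general kind suffices.

**Proposition 6.** *There is a function $\hat D_L(x)\ge1$, definable in $(x,L)$ for finite $L$ and in $x$ for $L=\infty$, such that*
$$\hat D_L\le1\vee D_L,\qquad D_{CL}\le C\ell^{\,d}\hat D_L.\tag{12}$$
*The constant $C$ does not depend on $L$.*

**Proof.** Let $\Delta\ge1$, $I\subset\{1,\dots,d\}$ and $\theta\in\mathbb R^I$. Let $\Omega(I,\theta)$ be the set of $x\in X$ such that $|y_i(x)-\theta_i|\le1$ for $i\in I$ and, for some finite $\rho\in(0,L]$,
$$q(x,\rho)^{-1/2}\le\Delta,\qquad u_i(x)\,q(x,\rho)^{-1/2}\le d\Lambda\Delta\rho\quad\text{for all }i\notin I.\tag{13}$$
These sets form finitely many definable families, with parameters $2^{\theta_i}$, $\Delta$ and $L$. By (F2), each set has at most $M$ components, for a fixed $M$.

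A *move of level $\Delta$* is one of the following:

- a step of scale at most $L$ and cost at most $\Delta$;
- a *glide*, that is, a passage between two points in the same component of some $\Omega(I,\theta)$.

Let $\hat D_L(x)$ be the infimum of those $\Delta\ge1$ for which $x$ can be joined to $o$ by at most $3(M+1)^{d+1}$ moves of level $\Delta$. By (F2), this function is definable.

*First inequality.* Take a path from $x$ to $o$ with scales $\rho_j\le L$ and costs $\omega_j$, where $\sum_j\omega_j\le\Delta$. Put $r_j:=\Delta\rho_j/\omega_j$. By Eq. (9), step $j$ has an endpoint $z_j$ with $q(z_j,\rho_j)^{-1/2}\le\omega_j$. Define the *type* of step $j$ as the largest $\nu\in\{0,\dots,d\}$ such that at least $\nu$ of the numbers $u_i(z_j)$ are at most $\nu\Lambda r_j$.

We claim that a block of consecutive steps of types at most $\nu$ can be replaced by at most $N_\nu$ moves of level $\Delta$, where
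$$N_{-1}=0,\qquad N_\nu=3M+(M+1)N_{\nu-1}.$$
We argue by induction on $\nu$. Let $r^*$ be the largest $r_j$ in the block, and let $z^*$ be the corresponding $z_j$. Within the block,
$$\sum\rho_j=\sum r_j\omega_j/\Delta\le r^*,$$
so the whole block stays within distance $r^*$ of $z^*$.

The type at $z^*$ is at most $\nu$. Hence there is a set $I$ of $d-\nu$ indices with $u_i(z^*)>(\nu+1)\Lambda r^*$. By Proposition 1(iv), every point $z$ of the block satisfies
$$|y_i(z)-y_i(z^*)|\le1,\qquad u_i(z)>\nu\Lambda r^*,\qquad i\in I.$$
Now let step $j$ of the block have type exactly $\nu$. The indices with $u_i(z_j)\le\nu\Lambda r_j$ all lie outside $I$, and there are at least $\nu$ of them. They therefore form the complement of $I$. Since $r_j\omega_j=\Delta\rho_j$, Eq. (13) holds at $z_j$ with $\rho=\rho_j$. So all these points $z_j$ belong to the single set $\Omega(I,(y_i(z^*))_{i\in I})$.

Take the first step $j$ of type $\nu$, and the last step $j'\ge j$ of type $\nu$ for which $z_{j'}$ is in the component of $z_j$. Replace steps $j,\dots,j'$ by a glide from $z_j$ to $z_{j'}$, preceded by step $j$ and followed by step $j'$ where needed. Repeat on the rest of the block.

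Each repetition uses a new component, so there are at most $M$ repetitions. The untouched steps form at most $M+1$ blocks of types at most $\nu-1$. This proves the claim. As $N_d\le3(M+1)^{d+1}$, we get $\hat D_L(x)\le\Delta$.

*Second inequality.* Consider a glide of level $\Delta$ from $x$ to $x'$. On $\Omega(I,\theta)$ we have $m\ge\Delta^{-2}$, and hence $\ell\le C\log(e\Delta)$. Join $x$ to $x'$ within their component by a sequence as in Lemma 1(iii). At each point of this sequence, reset the coordinates $y_i$, $i\in I$, to $y_i(x)$.

This changes each coordinate by at most $2$, so Eq. (13) still holds up to a constant factor. Consecutive points now differ only in coordinates outside $I$. By Lemma 4(ii), they are at $D_L$-distance at most $C\Delta$. Thus
$$D_L(x,x'\oplus s)\le C\Delta\log^d(e\Delta)\quad\text{for some }\|s\|\le2.$$
The same holds for a single step, with $s=0$.

Given a bounded number of moves from $x$ to $o$, concatenate the resulting paths, translating each by the sum of the preceding shifts $s$. These sums are bounded, so Lemma 4(i) applies. Lemma 4(ii) removes the final shift at $o$ at bounded cost. We obtain $D_{CL}\le C\hat D_L\log^d(e\hat D_L)$. Finally, $\log(e\hat D_L)\le C\ell$ by the first inequality and Lemma 4(iii). □

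### 3.4. Proof of Theorem 1

Put $\hat T_L:=m\hat D_L^2$ and
$$\beta(t,L):=\sup\{m(x):\hat T_L(x)>t\},\qquad\sup\emptyset:=0.$$
This function is definable. Since $\hat T_L\le e^{C\ell}$, Lemma 1 gives $\beta(t,L)\le Ct^{-c}$.

*Upper bound.* Suppose that $\beta(t,L)=O(t^{-r})$ for some admissible $L$ and $r>0$. Cover $X$ by the boxes $B_x$ with $y(x)\in\mathbb Z^d$. For a large constant $A$, the boxes with $\ell(x)>A\log t$ have total mass $O(t^{-r})$.

There are $O(\log^dt)$ other boxes. Those with $\hat T_L(x)>t$ have mass $O(t^{-r})$ each. The rest satisfy $T_{CL}(x)\le Ct\log^{2d}t$, by Eq. (12). Summing Proposition 4 over this last group gives, for $|f|\le1$,
$$\operatorname{Var}_\pi f\le\int(f-c_f)^2\,\mathrm d\pi\le C(\log t)^{3d}\{t\,\mathcal E(f)+t^{-r}\}.$$
By Lemma 2,
$$\mathrm{TV}_n(x)=O(n^{-r}\log^Nn).\tag{14}$$

*The exponent.* By Eqs. (8) and (14), $\beta(\cdot,L)$ does not vanish eventually for any admissible $L$. Under (A2i), (F1) therefore gives $\beta(t,\infty)\asymp t^{-\hat\gamma}$ for large $t$, with $\hat\gamma\in\mathbb K\cap(0,\infty)$.

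Under (A2ii), apply (F3). By (F1), there is $\varepsilon>0$ such that each centre $\theta(t)$, and each function bounding a cell, is for large $t$ either bounded or at least $t^{2\varepsilon}$ in absolute value. Take $L_1$ and $t_1$ large. The region $\{t\ge t_1,\ L_1\le L\le t^\varepsilon\}$ then lies in one cell, and on it either $|L-\theta(t)|\asymp L$ or $|L-\theta(t)|\asymp|\theta(t)|$. Hence, on this region,
$$\beta(t,L)\asymp t^{-\hat\gamma}L^{\gamma'},\qquad\hat\gamma\in\mathbb K\cap(0,\infty),\quad\gamma'\in\mathbb K.\tag{15}$$

In either case, for every large admissible $L$, the function $m\hat T_L^{\,r}$ is bounded if and only if $r\le\hat\gamma$. The first inequality in Eq. (12) gives $\gamma_L\le\hat\gamma$. For $r<\hat\gamma$, the second gives
$$mT_{CL}^{\,r}\le C\ell^{2dr}m^{1-r/\hat\gamma},$$
which is bounded by Lemma 1. So $\gamma_L=\hat\gamma$ for all large admissible $L$. This proves (i), and Eq. (14) with $r=\gamma$ proves the upper bound in (ii).

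*Lower bound.* Put $L(t):=\infty$ under (A2i), and $L(t):=(\log t)^{3/\zeta}$ under (A2ii). By Lemma 4(i–ii), there is $C_1$ such that $D_{C_1L}(z)\le C_1(1+D_L(z'))$ for all $z'\in B_z$.

For large $t$, choose $z_t$ with $\hat T_{C_1L(t)}(z_t)>t$ and $m(z_t)\ge\beta(t,C_1L(t))/2$. By Eq. (12) and the asymptotics of $\beta$, there is $N$ such that
$$m(z_t)\ge t^{-\gamma}(\log t)^{-N},\qquad D_{L(t)}\ge\Delta_t:=c\sqrt{t/m(z_t)}\quad\text{on }B_{z_t}.\tag{16}$$

Take $t=n\log^{2d+2}n$ and $f=1\wedge(D_{L(t)}/\Delta_t)$. Then $\pi(f^2)\ge c\,m(z_t)$. Moreover, $\log\Delta_t=O(\log n)$, and the terms $\bar k$ in Proposition 5 decay faster than any power of $n$. Proposition 5 and Lemma 3(i) give
$$P^nf^2(x)\le C_x\,\frac nt\,m(z_t)\log^{2d+1}n+O(n^{-\gamma-1})=o(m(z_t)).$$
Thus $\mathrm{TV}_n(x)\ge c\,m(z_t)$ for large $n$, which completes (ii).

*Computation.* Rationality is (i) for the semialgebraic structure. For the algorithm we use effective quantifier elimination and cylindrical decomposition (see Basu et al., 2006).

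In the variables $Y_i=2^{y_i}$, the properties in Proposition 1 can be written as first-order statements, after changing constants:

- In (ii), replace $|s_i|$ by $|2^{s_i}-1|$.
- In (iii), require $|\det DY|\asymp\prod_iY_i/V$ off a nowhere dense set.
- In (iv), replace $|y_i(x)-y_i(x')|$ by $2|Y_i(x)-Y_i(x')|/(Y_i(x)\wedge Y_i(x'))$. This quantity is larger, and it is comparable when $|y_i(x)-y_i(x')|\le1$.

By Tarski's transfer principle, some system with these properties and with integer constants is defined by formulas with rational coefficients. We find one by enumerating all candidates and testing each.

Cylindrical decomposition then yields $M$, a formula for glides, and so a formula for $\beta$. Finally, enumerate the positive rationals $r$. For each, decide whether $t^r\beta(t,L)$ has a finite positive limit as $t\to\infty$, for $L=\infty$ under (A2i), or for all large $L$ under (A2ii). This holds exactly when $r=\gamma$. □

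## 4. Explicit rates and polynomial $f$-ergodicity

We prove Theorem 2 by bounding $T_L$ in terms of $W(x):=\langle x\rangle^2/\alpha(x)$.

**Proposition 7.** *Assume* (A1–2) *with $\eta\ge2$. Then $T_L(x)\le C\ell(x)^{3d+1}W(x)$ for $x\in X$, provided that $L=\infty$ under* (A2i), *or $L\ge C\ell(x)^{2/\zeta}$ under* (A2ii).

**Proof.** Put $G(x):=m(x)v(x,1)/\langle x\rangle^2$. We first show that, for every $L\ge L_0$,
$$D_L\le C\ell^{\,d}G^{-1/2}.\tag{17}$$
The function $G$ is moderate. So, for a large integer $A$, the function $G^*(x):=\sup_s2^{-A\|s\|}G(x\oplus s)$ is continuous, definable and comparable to $G$.

The values of $G^*$ at its local maxima form a set that is countable and definable, hence finite. Since $G^*\le Ce^{-c\ell}$, all local maxima lie in a set $\{\ell\le C\}$.

The component of $x$ in $\{G^*\ge G^*(x)\}$ is compact and lies in $\{\ell\le C\ell(x)\}$. There are finitely many components, so a maximizer of $G^*$ on this one is a local maximum. Join $x$ to it by Lemma 1(iii). By Lemma 4(ii) with $\rho=1$ and $u_i\le C\langle\cdot\rangle$, each link costs at most $CG(x)^{-1/2}$. The remaining distance to $o$ is bounded. This proves Eq. (17).

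Next we choose a good first step from $x$. Write $\ell=\ell(x)$. The proposals $x\oplus s$ with $0\le s_i\le1\wedge u_i(x)^{-1}$ show that
$$\alpha(x)\ge c\,v(x,1)\ge e^{-C\ell}.\tag{18}$$
The assumption on $L$ therefore ensures $\bar k(L)\le\alpha(x)/2$. Let $\bar Q$ be the supremum of $Q(x,z,|z-x|)$ over $z\in X$ with $0<|z-x|\le L$. By Eq. (10) and Lemma 4(iv),
$$m(x)\alpha(x)\le C\int_{|z-x|\le L}\frac{Q(x,z,|z-x|)}{v(z,|z-x|)}\,\mathrm dz\le C\bar Q\log^{d+1}(e+1/\bar Q).$$
The left-hand side is at least $e^{-C\ell}$, so $\log(e+1/\bar Q)\le C\ell$. Hence some step $(x,z,\rho)$ with $\rho\le L$ has $Q\ge c\,m(x)\alpha(x)\ell^{-d-1}$.

By Eq. (9), one of its endpoints $w$ has $q(w,\rho)\ge Q$. In particular, $\ell(w)\le C\ell$. We have $v(w,\rho)\le(1+\rho)^dv(w,1)$ and $\langle w\rangle\le(1+\rho)\langle x\rangle$. Since $\eta\ge2$, it follows that $G(w)\ge q(w,\rho)/\langle x\rangle^2$. Applying Eq. (17) at $w$,
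$$D_L(x)\le Q^{-1/2}+D_L(w)\le C\ell^{\,d}\langle x\rangle Q^{-1/2}.$$
Squaring and multiplying by $m(x)$ gives the result. □

**Proof of Theorem 2.** By Lemma 1 and Eq. (18), $a$ and $b$ are positive. Let $0<r<(2/a+1/b)^{-1}$. Hölder's inequality gives $\pi(W^r)<\infty$.

On the box $B_{z_t}$ of Eq. (16) we have $\ell=O(\log t)$ and $T_{L(t)}\ge ct$. By Proposition 7, $W\ge t^{1-o(1)}$ there. Thus $\pi(W^r)\ge t^{r-\gamma-o(1)}$, which forces $r\le\gamma$. This is the lower bound in Eq. (4).

If $a<\infty$, Eq. (7) and Lemma 3(ii) give $\gamma\le a/2$.

To compare $\gamma$ with $b$, apply Lemma 3(i) to $f=\mathbb 1\{\alpha<\varepsilon/n\}$ with $\varepsilon=1/(4C_x)$. Here $\mathcal E(f)\le\varepsilon\pi(f)/n$. Also $\mu_x(f)\le o(1)\pi(f)$, since $\alpha$ is bounded below on each set $\{|z|+\pi(z)\le R\}$. For large $n$ we get
$$\pi(\alpha<\varepsilon/n)\le2\,\mathrm{TV}_n(x)+2(1-\alpha(x))^n,$$
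and so $b\ge\gamma$.

Finally, let $b=\infty$. Then $a=2\gamma<\infty$, and $\pi(|z|>R)=R^{-a+o(1)}$. By Eq. (6), for $R\ge|x|$,
$$\|P^n(x,\cdot)-\pi\|_{1+|\cdot|^r}\le(1+R^r)\,\mathrm{TV}_n(x)+C_x\int_{|z|>R}(1+|z|^r)\,\pi(\mathrm dz).$$
Taking $R=\sqrt n$ gives the upper bound in Eq. (5). For the lower bound, test against $R^r\phi(|z|/R)^2\le|z|^r$ with $R=n^{(1+\varepsilon)/2}$. Use Lemma 3(ii) and let $\varepsilon\downarrow0$. □

## Appendix A. Proofs of Section 2

We use the following consequence of Eq. (2) and Lemma 1(i). If a function $R\ge1$ on $X$ satisfies $m\le CR^{-a}$ and $T_L\le C\ell^2R^\lambda$, then $\gamma_L\ge a/\lambda$.

### A.1. Proof of Proposition 2

Take $p=\prod_i(1+|x_i|)^{-1-a}$. Since $\log p$ is Lipschitz, $\inf\alpha>0$, and Theorem 2 settles case (A2ii). Assume (A2i), and put $\lambda:=\min\{2,\eta+(d-1)(a\wedge1)\}$.

*Proof that $\gamma\ge a/\lambda$.* The open orthants, with $y_i=\log_2|x_i|$ and $u_i=|x_i|$, have the properties in Proposition 1. Put $R:=1\vee\|x\|$, so that $m(x)\le CR^{-a}$. The points $(\pm1,\dots,\pm1)$ are at bounded $D_\infty$-distance from each other, so it suffices to treat $x$ in the positive orthant.

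Write $x^w:=(x_i\vee w)_i$. The step $(x,x^1,\sqrt d)$ has $Q\asymp m(x)$, and $m(x^1)\ge c\,m(x)$. We may thus assume that all $x_i\ge1$, a region where $m\asymp\prod_ix_i^{-a}$. Apply Lemma 4(ii) along three routes to $(1,\dots,1)$, each of length $O(\ell)$ in the coordinates $y$.

1. Follow the segment from $y(x)$ to $0$ with $\rho=1$. Along it $q\ge c\,m(x)$, so $T_\infty(x)\le C\ell^2R^2$.
2. Follow the same segment with $\rho$ equal to the largest current coordinate. Then $v\ge\rho$ and $q\ge c\,m(x)R^{1-d-\eta}$, so $T_\infty(x)\le C\ell^2R^{\eta+d-1}$.
3. Follow $x^w$ as $w$ increases from $1$ to $R$, and then $(w,\dots,w)$ as $w$ decreases to $1$, with $\rho=w$. On each dyadic range of $w$, only coordinates comparable to $w$ move. Also $v=w^d$ and $q\ge cR^{-ad-\eta}$, so $T_\infty(x)\le C\ell^2R^{\eta+a(d-1)}$.

The best of the three gives $T_\infty\le C\ell^2R^\lambda$.

*Proof that $\gamma\le a/\lambda$.* Take $f_R(x):=\phi(|x_1|/R)$, so that $\pi(f_R^2)\asymp R^{-a}$. Put $\theta:=1/(1+(a\vee1))$. The bound $p(x)\wedge p(z)\le p(x)^{1-\theta}p(z)^\theta$ gives
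$$\mathcal E(f_R)\le C\sum_{\rho=1,2,4,\dots}\big(1\wedge\rho^2R^{-2}\big)\,\rho^{-d-\eta}\,J(R,\rho)\,J(0,\rho)^{d-1},$$
where
$$J(R,\rho):=\int_{|s|>R}\int_{|t-s|\le\rho}\langle s\rangle^{-(1+a)(1-\theta)}\langle t\rangle^{-(1+a)\theta}\,\mathrm dt\,\mathrm ds.$$
The range $|s|>2\rho$ contributes at most $C\rho(R\vee\rho)^{-a}$. The range $R<|s|\le2\rho$, when nonempty, contributes at most $C\rho^{1-a}$ if $a<1$, and at most $C\langle R\rangle^{1-a}\log^2(2\rho)$ if $a\ge1$. Hence, for $R\ge1$,
$$J(R,\rho)\le C\rho R^{-a}\log^2(2\rho),\qquad J(0,\rho)\le C\rho^{1-(a\wedge1)}\log^2(2\rho).$$
Summing gives $\mathcal E(f_R)\le R^{-a-\lambda+o(1)}$, and Lemma 3(ii) applies. □

### A.2. Proof of Proposition 3

We have $\pi(x_1>R)\asymp R^{-1}$. Also $\alpha\asymp x_1^{-2}$ on the horn and $\alpha\asymp1$ on the strip. So $a=1$ and $b=1/2$.

Take the horn and the strip as charts, with $u_1=x_1-1$ and $y_1=\log_2u_1$. Define $u_2$ and $y_2$ as in Appendix B, from the walls $-1$, $0$ and $(1\vee x_1)^{-2}$. Let $o=(2,-1/2)$.

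For $x\in X$ put $R:=x_1$, so that $m(x)\le C/R$. The step of scale $2$ from $x$ to $(R+1,-1/2)$ has $Q\asymp R^{-g}V(x)\ge R^{-g}m(x)$. From there, follow the midline of the strip to $o$. Along it, $q(\cdot,1)\ge cR^{1-g}$ and $u_1\le R$. By Lemma 4(ii), for large $L$,
$$T_L(x)\le CR^g+C\ell^2m(x)R^{1+g}\le C\ell^2R^g.$$
Thus $\gamma\ge1/g$.

Conversely, take $f_R(x):=\phi(x_1/R)$, so that $\pi(f_R^2)\asymp R^{-1}$. Increments longer than $R/2$ contribute less than any power of $R$ to $\mathcal E(f_R)$. In all other contributing pairs, both first coordinates exceed $R/2$. Pairs with a point in the strip contribute at most $CR^{-2}R^{1-g}$, and pairs within the horn at most $CR^{-2}R^{-3}$. Since $g\le4$, we get $\mathcal E(f_R)\le CR^{-1-g}$. Lemma 3(ii) gives $\gamma\le1/g$. □

## Appendix B. Proof of Proposition 1

We use two results of Valette (2005). See also Valette (2021, in particular Lemma 5.3) and, for the subanalytic case, Valette (2012, Sections 2.1–2.2).

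- **(V1)** Let $Z\subset\mathbb R^d$ be definable with empty interior. Some definable bi-Lipschitz homeomorphism of $\mathbb R^d$ maps $Z$ into the union of the graphs of finitely many definable Lipschitz functions $\xi_1\le\dots\le\xi_J$ on $\mathbb R^{d-1}$.
- **(V2)** Let $g\ge0$ be definable on $\mathbb R^d$. There is a finite definable partition of $\mathbb R^d$ on each piece of which $g$ is either zero or comparable to a product of powers of distances to definable sets.

The induction below, which lifts maps to the bands between graphs, follows Valette's construction of Lipschitz triangulations and retractions.

We prove the following statement by induction on $d$. *Given finitely many definable functions $g\ge0$ on $\mathbb R^d$, there are charts covering $\mathbb R^d$ up to a null set, with $y$ and $u_i$ satisfying Proposition* 1(ii)–(iv), *such that the $u_i$ and all the given functions are moderate.*

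On each chart, a moderate function is either positive or identically zero. So Proposition 1 follows by taking $g=p$ and discarding the charts where $p=0$. The statement is trivial for $d=0$, and it is invariant under definable bi-Lipschitz homeomorphisms of $\mathbb R^d$.

*Construction.* Apply (V2) to the given functions, and let $E_1,E_2,\dots$ be the finitely many sets whose distances occur. Let $Z$ be the union of the boundaries of these sets and of all the pieces. By (V1), we may assume that $Z$ lies in the graphs $\Gamma_j$ of Lipschitz functions $\xi_1\le\dots\le\xi_J$, with $J\ge1$. We call these graphs *walls*.

Write $x=(\bar x,x_d)$. Apply the induction hypothesis to the functions
$$h_j:=\xi_{j+1}-\xi_j,\qquad e_{lj}:=\operatorname{dist}\big(\cdot,\operatorname{proj}(\partial E_l\cap\Gamma_j)\big)$$
on $\mathbb R^{d-1}$, omitting $e_{lj}$ when the set is empty.

The new charts are the nonempty bands $\xi_j(\bar x)<x_d<\xi_{j+1}(\bar x)$, $0\le j\le J$, over the old charts. Here $\xi_0=-\infty$ and $\xi_{J+1}=+\infty$. Keep $y_i$ and $u_i$ for $i<d$, as functions of $\bar x$, and set
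$$y_d:=\log_2(x_d-\xi_j(\bar x))-\log_2(\xi_{j+1}(\bar x)-x_d),\qquad u_d:=\min_{1\le l\le J}|x_d-\xi_l(\bar x)|.$$
In $y_d$, a term with an infinite wall is omitted. Each $h_j$ is positive or identically zero on each old chart, so $y$ maps each new chart homeomorphically onto $\mathbb R^d$.

*Moderation.* In a bounded band, the vertical distances to the two walls are $h_j/(1+2^{\mp y_d})$. In an unbounded band, the vertical distance to the wall is $2^{\pm y_d}$. These functions are moderate. Any $|x_d-\xi_l(\bar x)|$ is one of them plus a sum of functions $h_j$, so it is moderate too, and so is $u_d$.

Each chart is connected and avoids $Z$. It therefore lies in a single piece of each partition. On it, each $\operatorname{dist}(\cdot,E_l)$ either vanishes identically or equals
$$\operatorname{dist}(x,\partial E_l)\asymp\min_j\big\{|x_d-\xi_j(\bar x)|+e_{lj}(\bar x)\big\}.$$
The comparison holds because the $\xi_j$ are Lipschitz. Moderation is preserved by sums, minima, products and powers. Hence the given functions are moderate.

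*Property* (ii). Let $s=(\bar s,s_d)$ with $\|s\|\le1$. Put
$$\bar z:=\bar x\oplus\bar s,\qquad \chi(\tau):=\frac{2^{s_d}\tau}{1-\tau+2^{s_d}\tau},\qquad w_j(x):=h_j(\bar x)\wedge(x_d-\xi_j(\bar x))_+.$$
On all charts at once, the last coordinate of $x\oplus s$ is
$$\xi_1(\bar z)-2^{-s_d}(\xi_1(\bar x)-x_d)_++\sum_{j=1}^{J-1}h_j(\bar z)\,\chi\Big(\frac{w_j(x)}{h_j(\bar x)}\Big)+2^{s_d}(x_d-\xi_J(\bar x))_+,$$
where terms with $h_j(\bar x)=0$ are zero.

The map $(h',w,h)\mapsto h'\chi(w/h)$ has bounded partial derivatives on the convex cone $\{0\le w\le h,\ 0\le h'\le Ch\}$ away from the apex, and it is continuous at the apex. It is therefore Lipschitz on the cone. By induction, $h_j(\bar z)\le Ch_j(\bar x)$, and $\bar z$ is a Lipschitz function of $\bar x$. So the displayed expression is Lipschitz in $x$, uniformly in $s$.

In a bounded band, write $x_d=(1-\tau)\xi_j(\bar x)+\tau\xi_{j+1}(\bar x)$, and note that $|\chi(\tau)-\tau|\le C|s_d|\tau(1-\tau)$. This gives
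$$|(x\oplus s)_d-x_d|\le C|\bar z-\bar x|+C|s_d|u_d(x).$$
The same bound is immediate in an unbounded band. With the induction hypothesis, this proves (ii).

*Properties* (iii) *and* (iv). For fixed $\bar x$ we have $\partial x_d/\partial y_d\asymp u_d$, so (iii) follows from Fubini's theorem.

The functions $x_d-\xi_j(\bar x)$ are Lipschitz, and hence so is $u_d$. If $|x-x'|\le u_d(x)/\Lambda$ with $\Lambda$ large, each of these functions changes between $x$ and $x'$ by a relative amount at most $C|x-x'|/u_d(x)\le1/2$. Thus $x$ and $x'$ lie between the same two walls, and $|y_d(x)-y_d(x')|\le C|x-x'|/u_d(x)$. This proves (iv). □
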